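\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\tilde A}
\newcommand{\tL}{\tilde L}
\newcommand{\tM}{\tilde M}
\newcommand{\diag}{\operatorname{diag}}

\title{The optimal worst-case convergence factor for weighted least squares
with an approximate model, with consequences for time-parallel data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted least-squares problem is considered whose matrix differs from a
known approximation by several norm-bounded blocks, accessible only through
matrix-vector products. For every approximation and weight such that these
errors preserve full column rank, the best worst-case asymptotic convergence
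factor per parallel round of products is determined exactly, over all randomized
methods and uniformly in the multiplicity of the data. It is given by two linear
matrix inequalities, and an explicit two-step iteration approaches it
arbitrarily closely. The worst case for a single relative error is solved in
closed form. For weakly-constrained 4D-Var with bounded model growth and
non-negligible observations, the worst-case number of rounds per digit is found
within absolute constants. With ill-conditioned covariances and no informative
approximate model, parallelism in time improves this number by at most a
constant factor.
\end{abstract}

\section{Introduction}

In many weighted linear least-squares problems
\begin{equation}\label{wls}
\min_{x\in\R^n}\ \tfrac12\|Ax-b\|_{W^{-1}}^2
\end{equation}
(where $A\in\R^{m\times n}$ and $W$ is symmetric positive-definite), a product
with $A$ or $A^T$ requires an expensive simulation, while a much cheaper
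approximation $\tA$ is at hand. Our motivating case is weakly-constrained
4D-Var. There, $A$ contains one linearized model for each time sub-window, and
these models can be run simultaneously \cite{FG}.

The obvious use of $\tA$ is to precondition the normal equations by
$\tA^TW^{-1}\tA$. Braess and Peisker \cite{BP} showed that this may fail even
when $W=I$ (see also \cite{Wat}). Gratton, G\"urol, Simon and Toint \cite{GGST}
bounded the preconditioned spectrum for square $A$ in terms of
$\|A\tA^{-1}-I\|$ and the condition number $\kappa(W)$. They showed that an
ill-conditioned weight can spoil a good approximation, and left the design of
good time-parallel preconditioners as a problem-dependent task. Several such
preconditioners have since been proposed \cite{DLSL,TP,PT} and implemented
\cite{HTH}. These works analyze particular methods. They do not say whether the
difficulty lies with the method, or whether $\tA$ simply contains too little
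information about $A$.

The available complexity theory does not say so either. Krylov methods are known
to be optimal, within constants, over all matrices of a given condition number
\cite{NY,DEM,Sha}. Results of the same type exist for bilinear saddle-point
problems \cite{KB} and for distributed optimization \cite{SBBLM}. Lessard and
Seiler \cite{LS} use matrix inequalities to find the best certifiable rate among
linear time-invariant gradient methods. In all these cases the problem class is
described by a few global constants, and the interplay of a given $\tA$ with a
given $W$ is not visible.

Our purpose is to answer the question for each $\tA$ and $W$. We suppose that
$A-\tA$ consists of $N$ unknown norm-bounded blocks which cannot destroy the
full column rank of $A$. We count only the parallel rounds of products with
these blocks, and ask for worst-case guarantees that remain valid when the data
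are replicated any number of times. We define a number $\gamma_*\ge1$ by two
matrix inequalities and prove that the best convergence factor per round is
exactly
\[
q_*=\left(\frac{\sqrt{\gamma_*}-1}{\sqrt{\gamma_*}+1}\right)^{1/2}.
\]
Thus $\gamma_*$ acts as the condition number that remains once $\tA$ has been
used as well as possible, two rounds corresponding to one conjugate-gradient
step. The lower bound covers randomized nonlinear methods with many products per
round. The upper bound needs one product with each block and its transpose per
round. To our knowledge, no such characterization was previously available.

Several of our tools are borrowed. The iteration is of Peaceman--Rachford type
\cite{PR}, uses Robin variables as in domain decomposition \cite{Lio}, and is
analyzed with the dilation of Halmos \cite{Hal}. The separation argument follows
the theory of multipliers in robust control \cite{FTD,MT}, where dual solutions
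are also used to build worst cases \cite{VL}. The splitting of Gram matrices in
Lemma~\ref{alt} is related to the dilations of \cite{MP}. That one semidefinite
program should give both an algorithm and a matching lower bound is familiar
from quantum query complexity \cite{Rei}.

Section~\ref{main-s} contains the general result and Section~\ref{ex-s} an
example. Section~\ref{da-s} treats 4D-Var, and Section~\ref{con-s} concludes.

\section{Weighted linear least squares with an approximate model}\label{main-s}

Unlabelled norms are Euclidean or spectral, and arithmetic is exact. The
\emph{data} are $W$, $\tA$ and matrices $P_j\in\R^{m\times m_j}$ and
$V_j\in\R^{n\times n_j}$ which locate and scale the error:
\begin{equation}\label{class}
A=\tA+\sum_{j=1}^N P_j\Delta_jV_j^T,\qquad \|\Delta_j\|\le1 .
\end{equation}
In fixed dimension, finitely many products reveal every $\Delta_j$. To describe
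the large-scale regime, we therefore allow any \emph{multiplicity} $p\ge1$. This
means that the data are replaced by their Kronecker products with $I_p$, which
we omit from the notation, and that $\Delta_j$ is any $m_jp\times n_jp$ matrix
of norm at most one. Such $\Delta_j$, and the resulting $A$, are called
\emph{admissible}. Throughout this section, we assume that
\begin{equation}\label{rank}
\text{every admissible $A$, of every multiplicity, has full column rank,}
\end{equation}
and we denote the solution of \eqref{wls} by $x_*$.

A \emph{method} knows the data and $b$, and may perform any deterministic or
random computation with them. In one \emph{round of width $w$} it chooses, for
each $j$, at most $w$ vectors to be multiplied by $\Delta_j$ and at most $w$ to
be multiplied by $\Delta_j^T$, and then receives all the products. One product
with $A$ and one with $A^T$ fit in a round of width one.

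Let $P=(P_1,\dots,P_N)$ and $V=(V_1,\dots,V_N)$, and define the symmetric matrix
\[
S=\begin{pmatrix}P&0\\0&V\end{pmatrix}^T
\begin{pmatrix}W&\tA\\ \tA^T&0\end{pmatrix}^{-1}
\begin{pmatrix}P&0\\0&V\end{pmatrix}.
\]
In other words, $(\eta,\xi)=-S(f,g)$ whenever
\begin{equation}\label{ports}
W\lambda+\tA x=-Pf,\quad \tA^T\lambda=-Vg,\quad
\eta_j=P_j^T\lambda,\quad \xi_j=V_j^Tx .
\end{equation}
For $\ell,\ell'\in\R^N$, let $\diag(\ell,\ell')$ be the diagonal matrix which
multiplies $f_j$ by $\ell_j$ and $g_j$ by $\ell_j'$. A \emph{bracket} is a set
of numbers $\ell_j,u_j'\ge0$ and $\ell_j',u_j>0$, with $\ell_j\ell_j'<1$ and
$u_ju_j'<1$, such that
\begin{equation}\label{bracket}
-\diag(\ell,\ell')\ \preceq\ S\ \preceq\ \diag(u,u').
\end{equation}
Its \emph{condition number} is $\gamma=\max_j\gamma_j$, where
\begin{equation}\label{gamma}
\gamma_j=\frac{(1+\ell_ju_j')(1+u_j\ell_j')}{(1-\ell_j\ell_j')(1-u_ju_j')}
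=1+\frac{(\ell_j+u_j)(\ell_j'+u_j')}{(1-\ell_j\ell_j')(1-u_ju_j')}.
\end{equation}
We finally set
\[
\gamma_*=\inf_{\rm brackets}\gamma,\qquad
q(\gamma)=\left(\frac{\sqrt\gamma-1}{\sqrt\gamma+1}\right)^{1/2},\qquad
q_*=q(\gamma_*).
\]

\subsection*{An iteration for each bracket}

For a symmetric $2\times2$ matrix $X$ and vectors $y,z$ of equal length, write
$X[y,z]=X_{11}\|y\|^2+2X_{12}y^Tz+X_{22}\|z\|^2$. Define $\Phi_j$ and $\Psi_j$ by
\[
\Phi_j[y,z]=\frac{(y-\ell_j'z)^T(y+u_j'z)}{\ell_j'+u_j'},\qquad
\Psi_j[y,z]=\frac{(z-\ell_jy)^T(z+u_jy)}{\ell_j+u_j}.
\]
We record three identities. They follow by expansion and do not require the
numbers to form a bracket. First, dropping the index $j$,
\begin{equation}\label{det}
4\det(\theta\Phi+\theta'\Psi)=2h\theta\theta'-\theta^2-\theta'^2,\qquad
h=1+\frac{2(1-\ell\ell')(1-uu')}{(\ell+u)(\ell'+u')}.
\end{equation}
For a bracket, $h_j=(\gamma_j+1)/(\gamma_j-1)=(q_j^2+q_j^{-2})/2$ with
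$q_j=q(\gamma_j)$. Second, $\Phi$ vanishes at $[\ell',1]$ and $[-u',1]$, where
\begin{equation}\label{zeros}
\Psi[\ell',1]=\frac{(1-\ell\ell')(1+u\ell')}{\ell+u},\qquad
\Psi[-u',1]=\frac{(1-uu')(1+\ell u')}{\ell+u}.
\end{equation}
Third, let $S_-=\diag(\ell,\ell')$, $S_+=\diag(u,u')$ and $S_0=S_-+S_+$. If
$v=(f,g)$ and $(\eta,\xi)=-Sv$, then, for all $\sigma,\tau\in\R^N$,
\begin{equation}\label{sum}
\sum_j\big(\sigma_j\Phi_j[\xi_j,g_j]+\tau_j\Psi_j[f_j,\eta_j]\big)
=v^T(S+S_-)\diag(\tau,\sigma)S_0^{-1}(S-S_+)v .
\end{equation}

Now fix a bracket and let $X_j=(\Phi_j+q_j^2\Psi_j)/(1-q_j^4)$ and
$Y_j=(\Psi_j+q_j^2\Phi_j)/(1-q_j^4)$, so that
\begin{equation}\label{XY}
\Phi_j=X_j-q_j^2Y_j,\qquad \Psi_j=Y_j-q_j^2X_j .
\end{equation}
Both $X_j$ and $Y_j$ are singular by \eqref{det}, and positive at $[\ell_j',1]$
by \eqref{zeros}. They are thus positive-semidefinite of rank one, and
\eqref{XY} gives $(X_j)_{11}>0$ and $(Y_j)_{22}>0$. We may therefore define real
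\emph{shifts} $\alpha_j$ and $\beta_j$ by
\[
X_j[y,z]=(X_j)_{11}\|y-\alpha_jz\|^2,\qquad
Y_j[y,z]=(Y_j)_{22}\|z+\beta_jy\|^2 .
\]
Moreover $\omega_j=1+\alpha_j\beta_j\ne0$, since otherwise $X_j$ and $Y_j$ would
be proportional and $\Phi_j$ singular.

The iteration starts with $a_j^0=0$, $c_j^0=0$ and all quantities of index $-1$
equal to zero. For $k=0,1,\dots$, it solves the shifted approximate problem
\begin{equation}\label{solve}
\begin{pmatrix}W+\sum_j\alpha_jP_jP_j^T&\tA\\
\tA^T&-\sum_j\beta_jV_jV_j^T\end{pmatrix}
\begin{pmatrix}\lambda^k\\x^k\end{pmatrix}
=\begin{pmatrix}b-Pa^k\\-Vc^k\end{pmatrix},
\end{equation}
sets $\eta_j^k=P_j^T\lambda^k$ and $\xi_j^k=V_j^Tx^k$, and updates
\begin{equation}\label{update}
\begin{aligned}
a_j^{k+1}&=\omega_j\big(\Delta_j\xi_j^k-\alpha_j\eta_j^{k-1}\big)
-\alpha_j\beta_ja_j^{k-1},\\
c_j^{k+1}&=\omega_j\big(\Delta_j^T\eta_j^k+\beta_j\xi_j^{k-1}\big)
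-\alpha_j\beta_jc_j^{k-1}.
\end{aligned}
\end{equation}
Computing $x^k$ takes $k$ rounds of width one.

\begin{theorem}\label{upper}
For a bracket with condition number $\gamma$, the matrix in \eqref{solve} is
nonsingular. There is a constant $C$, depending only on the data and the
bracket, such that
\[
\|x^k-x_*\|\le C\,q(\gamma)^k\,\|b\|
\]
for every multiplicity, all admissible $\Delta_j$, every $b$ and every $k\ge0$.
\end{theorem}

\begin{proof}
Let $q=q(\gamma)$ and suppose that \eqref{ports} holds. By \eqref{bracket}, the
spectrum of $S_0^{-1/2}(S+S_-)S_0^{-1/2}$ lies in $[0,1]$. Since
$S-S_+=(S+S_-)-S_0$, the expression \eqref{sum} with unit weights is
nonpositive. Extend the vectors to
\begin{equation}\label{hat}
\hat\xi_j=(\xi_j,0),\quad \hat g_j=(g_j,g_j'),\qquad
\hat f_j=(f_j,f_j'),\quad \hat\eta_j=(\eta_j,0),
\end{equation}
with arbitrary $f_j'$ and $g_j'$. The sum stays nonpositive, because
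$(\Phi_j)_{22}\le0$ and $(\Psi_j)_{11}\le0$. In view of \eqref{XY}, this gives
\begin{equation}\label{key}
\big|(\hat\xi_j-\alpha_j\hat g_j,\ \hat\eta_j+\beta_j\hat f_j)_j\big|
\le q\,\big|(\hat f_j-\alpha_j\hat\eta_j,\ \hat g_j+\beta_j\hat\xi_j)_j\big|,
\end{equation}
where
$|(y_j,z_j)_j|^2=\sum_j\big((X_j)_{11}\|y_j\|^2+(Y_j)_{22}\|z_j\|^2\big)$.

For $b=0$, the system \eqref{solve} is \eqref{ports} with
$f_j=a_j+\alpha_j\eta_j$ and $g_j=c_j-\beta_j\xi_j$. If also $a=0$ and $c=0$,
then \eqref{key} yields $\omega_j\xi_j=0$ and $\omega_j\eta_j=0$. Hence $f$, $g$,
$\lambda$ and $x$ vanish, which proves nonsingularity.

Next consider the orthogonal matrices
\[
U_j=\begin{pmatrix}\Delta_j&(I-\Delta_j\Delta_j^T)^{1/2}\\
(I-\Delta_j^T\Delta_j)^{1/2}&-\Delta_j^T\end{pmatrix}.
\]
Given extended vectors $(\hat a,\hat c)$, solve \eqref{solve} with their leading
parts, put $\hat f_j=\hat a_j+\alpha_j\hat\eta_j$ and
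$\hat g_j=\hat c_j-\beta_j\hat\xi_j$, and define
\[
\mathcal F(\hat a,\hat c)=
\big(U_j(\hat\xi_j-\alpha_j\hat g_j),\ U_j^T(\hat\eta_j+\beta_j\hat f_j)\big)_j .
\]
This map is affine, and \eqref{key} shows that it contracts $|\cdot|$ by the
factor $q$. The solution of $W\lambda_*+Ax_*=b$, $A^T\lambda_*=0$ gives its fixed
point, on taking $\hat f_j=U_j\hat\xi_j$ and $\hat g_j=U_j^T\hat\eta_j$. The
$k$-th iterate of $\mathcal F$ from zero is thus within
$q^k|\mathcal F(0)|/(1-q)$ of this point. The inverse of the matrix in
\eqref{solve} has a norm independent of $p$ and $\Delta_j$. So $|\mathcal F(0)|$
is at most a constant times $\|b\|$, and the associated $x^k$ satisfy the stated
bound.

It remains to identify these iterates. Dropping $j$, they satisfy
\[
\hat a^{k+1}=U(\omega\hat\xi^k-\alpha\hat c^k),\qquad
\hat c^{k+1}=U^T(\omega\hat\eta^k+\beta\hat a^k)\qquad(k\ge-1).
\]
Substituting each relation, at index $k-1$, into the other and taking leading
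parts gives \eqref{update}.
\end{proof}

When the shifts are positive, \eqref{solve} is the approximate problem with an
inflated covariance and an added Tikhonov term. We do not claim that optimal
shifts are always positive.

\subsection*{A lower bound for all methods}

We first show that, if no bracket does better than $q$, then some admissible
family of problems has a singularity at the point $1/q$.

\begin{lemma}\label{alt}
Let $0<q\le1$ and suppose that no bracket has $q(\gamma)<q$. Then, for some
multiplicity $p_0$, there are real matrices $C_j^\pm$ with the following
properties.
\begin{enumerate}
\item[(a)] $\|C_j^+\otimes Z+C_j^-\otimes Z^T\|\le1$ for every orthogonal
matrix $Z$.
\item[(b)] $A(q)^TW^{-1}A(1/q)$ is singular, where
$A(\zeta)=\tA+\sum_jP_j(\zeta C_j^++\zeta^{-1}C_j^-)V_j^T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $p=1$. Given $(f,g)$ and scalars $f_j',g_j'$, let $(\eta,\xi)=-S(f,g)$ and
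use the notation \eqref{hat}. Let $G_j$ and $G_j'$ be the $2\times2$ Gram
matrices of $(\hat\xi_j,\hat g_j)$ and $(\hat f_j,\hat\eta_j)$. Let $\mathcal C$
be the convex hull of the tuples
\[
(G_j-q^2G_j',\ G_j'-q^2G_j)_{j=1}^N
\]
as $(f,g,f',g')$ ranges over the unit sphere. It is compact.

\emph{Step 1: $\mathcal C$ contains a tuple of positive-semidefinite matrices.}
If not, strict separation from the cone of such tuples provides
$X_j,Y_j\succeq0$ with
\begin{equation}\label{sep}
\sum_j\Big((X_j-q^2Y_j)[\hat\xi_j,\hat g_j]
+(Y_j-q^2X_j)[\hat f_j,\hat\eta_j]\Big)<0
\end{equation}
on the unit sphere. By compactness, \eqref{sep} still holds with $q$ replaced by
some $\bar q\in(0,q)$. Put $\bar\Phi_j=X_j-\bar q^2Y_j$ and
$\bar\Psi_j=Y_j-\bar q^2X_j$, so that
\begin{equation}\label{psd}
\bar\Phi_j+\bar q^2\bar\Psi_j\succeq0,\qquad
\bar\Psi_j+\bar q^2\bar\Phi_j\succeq0 .
\end{equation}
Choosing $f=0$ and $g=0$ shows that $(\bar\Phi_j)_{22}<0$ and
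$(\bar\Psi_j)_{11}<0$. Then \eqref{psd} gives $(\bar\Phi_j)_{11}>0$ and
$(\bar\Psi_j)_{22}>0$. Each of these binary forms thus has one positive and one
negative root. Hence $\bar\Phi_j=\sigma_j\Phi_j$ and $\bar\Psi_j=\tau_j\Psi_j$
for some positive $\sigma_j,\tau_j,\ell_j,\ell_j',u_j,u_j'$.

We check that these numbers form a bracket. If $(S+S_-)v=\theta S_0v$ with
$v\ne0$, then \eqref{sum} equals $\theta(\theta-1)v^T\diag(\tau,\sigma)S_0v$.
This is negative, so $0<\theta<1$, and \eqref{bracket} follows. Evaluating
\eqref{psd} at the zeros of $\Phi_j$ and using \eqref{zeros} gives
$\ell_j\ell_j'\le1$ and $u_ju_j'\le1$. By \eqref{det} and \eqref{psd}, we also
have $2h_j\ge t+1/t$ for both $t=\bar q^{\pm2}\sigma_j/\tau_j$. Averaging,
\[
2h_j\ge\tfrac12\Big(\frac{\sigma_j}{\tau_j}+\frac{\tau_j}{\sigma_j}\Big)
(\bar q^2+\bar q^{-2})\ge\bar q^2+\bar q^{-2}>2 .
\]
Hence $\ell_j\ell_j'<1$, $u_ju_j'<1$ and $q_j\le\bar q<q$, contrary to the
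hypothesis.

\emph{Step 2: construction.} Write the tuple of Step 1 as a convex combination
of $p_0$ generators, and stack the corresponding vectors, scaled by the square
roots of the weights. Gram matrices add under stacking. We thus obtain a unit
vector $(f,g,f',g')$ of multiplicity $p_0$ for which
\begin{equation}\label{gram}
G_j\succeq q^2G_j',\qquad G_j'\succeq q^2G_j .
\end{equation}
Drop the index $j$. There are $G_\pm\succeq0$ with $G=G_++G_-$ and
$G'=q^{-2}G_++q^2G_-$. Indeed, take $G_+=G$ and $G_-=0$ if $q=1$, and otherwise
\[
G_+=\frac{G'-q^2G}{q^{-2}-q^2},\qquad G_-=\frac{q^{-2}G-G'}{q^{-2}-q^2}.
\]
Set
\[
T=\begin{pmatrix}G_+^{1/2}\\G_-^{1/2}\end{pmatrix},\qquad
\Omega(\zeta)=\begin{pmatrix}\zeta I_2&0\\0&\zeta^{-1}I_2\end{pmatrix},\qquad
T'=\Omega(1/q)T .
\]
The two-column matrices $(\hat\xi,\hat g)$ and $T$ have the same Gram matrix. So
$\hat E=(\hat\xi,\hat g)T^\dagger$ is a partial isometry with
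$\hat ET=(\hat\xi,\hat g)$ and $\hat E^T(\hat\xi,\hat g)=T$. Define $\hat E'$
likewise from $(\hat f,\hat\eta)$ and $T'$. Delete the rows added in \eqref{hat},
on which $\hat\xi$ and $\hat\eta$ vanish. This leaves matrices $E$ and $E'$ of
norm at most one with
\[
(\xi,g)=ET,\quad E^T\xi=Te_1,\qquad (f,\eta)=E'T',\quad E'^T\eta=T'e_2 .
\]
Define $\Delta(\zeta)=\zeta C^++\zeta^{-1}C^-=E'\Omega(\zeta)E^T$. Property (a)
holds because $\diag(I_2\otimes Z,I_2\otimes Z^T)$ is orthogonal. Moreover
$\Delta(1/q)\xi=E'T'e_1=f$ and $\Delta(q)^T\eta=ETe_2=g$. The solution of
\eqref{ports} therefore satisfies
\[
W\lambda+A(1/q)x=0,\qquad A(q)^T\lambda=0 .
\]
If $x$ were zero, so would be $\lambda,\xi,\eta,f$ and $g$, and \eqref{gram}
would force $f'=0$ and $g'=0$. This is impossible for a unit vector, and (b)
follows.
\end{proof}

For $q=1$, the conclusion of the lemma contradicts \eqref{rank}. Brackets
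therefore exist, so that $\gamma_*<\infty$ and $q_*<1$.

The next lemma says that a round advances only one step along a chain of random
rotations. It relies on the following standard fact (see, for instance,
\cite[Lemma~3]{Sha}): conditionally on its restriction to a subspace
$\mathcal E$, a Haar orthogonal matrix $O$ is a uniformly distributed isometry
from $\mathcal E^\perp$ onto $(O\mathcal E)^\perp$.

\begin{lemma}\label{chain}
Let $O_1,\dots,O_r$ be independent Haar orthogonal $d\times d$ matrices, $v_0$ a
fixed unit vector and $v_i=O_iv_{i-1}$. Suppose that a deterministic procedure
obtains, in each round, at most $w$ products with each $O_i$ and each $O_i^T$.
Let $1\le t<r$ and $d\ge4tw$, and let $\Pi$ be the orthogonal projector onto the
span of the vectors submitted to $O_{t+1}$ in round $t$. Then
$\mathbb E\|\Pi v_t\|^2\le4t^2w/d$.
\end{lemma}

\begin{proof}
Let $\Pi_i^k$ project onto the span of the vectors submitted to $O_i$ and of
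those returned by $O_i^T$ in the first $k\le t$ rounds. Its rank is at most
$2tw\le d/2$. Each query is determined by earlier answers and concerns a single
matrix. By induction on the queries, the $O_i$ are therefore independent given
the first $k$ rounds, each being known on the range of $\Pi_i^k$ and uniformly
distributed on its complement.

Let $\epsilon_k=\mathbb E\|\Pi_{k+1}^kv_k\|^2$, so that $\epsilon_0=0$. Condition
on the first $k-1$ rounds and on all $O_i$ with $i\ne k$. This fixes $v_{k-1}$
and $\Pi_{k+1}^k$. In
\[
v_k=O_k\Pi_k^{k-1}v_{k-1}+O_k(I-\Pi_k^{k-1})v_{k-1},
\]
the first term is then fixed. The second is uniform on a centered sphere of
radius at most one, in a subspace of dimension at least $d/2$. Hence
$\epsilon_k\le\epsilon_{k-1}+2tw/(d/2)$, and
$\mathbb E\|\Pi v_t\|^2\le\epsilon_t\le4t^2w/d$.
\end{proof}

\begin{theorem}\label{lower}
There are constants $c,K>0$, depending only on the data, with the following
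property. For all $k,w\ge1$ and every multiplicity $p\ge Kk^3w$, there is a unit
vector $b$ such that the output $\hat x$ of any method using $k$ rounds of width
$w$ satisfies, for some admissible $\Delta_1,\dots,\Delta_N$,
\[
\|\hat x-x_*\|\ge c\,q_*^k\quad\text{with probability at least }9/10 .
\]
\end{theorem}

\begin{proof}
We may assume that $q_*>0$, and apply Lemma~\ref{alt} with $q=q_*$. For $Z$
orthogonal, let $A(Z)$ be the admissible matrix given by
$\Delta_j=C_j^+\otimes Z+C_j^-\otimes Z^T$. Taking plane rotations for $Z$, we
see from \eqref{rank} that $A(\zeta)$ has full column rank when $|\zeta|=1$. Let
\[
J(\zeta)=A(1/\zeta)^TW^{-1}A(\zeta),\qquad
F(\zeta)=J(\zeta)^{-1}A(1/\zeta)^TW^{-1}.
\]
Then $J$ is Hermitian positive-definite on the unit circle, and the real rational
function $F$ has no pole there. Since $F(\zeta)WF(1/\zeta)^T=J(\zeta)^{-1}$ and
$J(1/q)$ is singular, $F$ has a pole at $1/q$ or at $q$. Exchanging all $C_j^+$
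with $C_j^-$ if necessary, we may suppose that $F(\zeta)b_0$ has a pole at $1/q$
for some real unit vector $b_0$.

Write $F(\zeta)b_0=\sum_{i\in\mathbb Z}y_i\zeta^i$ on the unit circle. The $y_i$
are real and decay geometrically in $|i|$. The function
$\sum_{i\ge0}y_i\zeta^i$ is rational with a pole at $1/q$. One of its entries,
multiplied by a suitable polynomial, therefore equals $1/(1-q\zeta)$ plus a
polynomial. Comparing coefficients gives constants $c_0>0$ and $k_0$ such that,
for every $k$,
\begin{equation}\label{coef}
\|y_t\|\ge c_0q^k\quad\text{for some $t$ with } k<t\le k+k_0 .
\end{equation}
Fix this $t$, and choose $r>t$ with $r=O(k)$ such that
$\sum_{i\ne0}\|y_{t+ir}\|\le\|y_t\|/4$.

With $O_i$ and $v_i$ as in Lemma~\ref{chain}, and $e_0,\dots,e_{r-1}$ the
coordinate vectors of $\R^r$, define an orthogonal $Z$ by
\[
Z(e_{i-1}\otimes v)=e_{i\bmod r}\otimes O_iv\qquad(i=1,\dots,r).
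\]
Take $A=A(Z)$ and $b=b_0\otimes e_0\otimes v_0$. Then
$x_*=\sum_iy_i\otimes Z^i(e_0\otimes v_0)$. The component of $x_*$ along $e_t$,
viewed as an $np_0\times d$ matrix, is thus within $\|y_t\|/4$ of $y_tv_t^T$ in
the Frobenius norm.

Fix the random choices of the method. Each of its rounds can be simulated by one
round of $O(w)$ products with each $O_i$ and $O_i^T$. Let $\hat X$ be the
component of $\hat x$ along $e_t$. In round $t>k$, submit the $np_0$ rows of
$\hat X$ to $O_{t+1}$. This procedure has width at most some $w'=O(w)$. With
$d=160t^2w'$, Lemma~\ref{chain} and Markov's inequality give $\|\Pi v_t\|\le1/2$
with probability at least $9/10$. In that event, since $\hat X(I-\Pi)=0$,
\[
\|\hat x-x_*\|\ge\|y_t\|\,\|(I-\Pi)v_t\|-\tfrac14\|y_t\|\ge\tfrac12c_0q^k .
\]
Averaging over the random choices of the method shows that some fixed
$O_1,\dots,O_r$ have the required property. The multiplicity used is
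$p_0rd=O(k^3w)$. Larger ones are reached by padding $\Delta_j$ and $b$ with
zeros.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} together give our main result.

\begin{corollary}\label{exact}
Assume \eqref{rank} and fix any $w\ge1$. Let $k(\epsilon)$ be the least number of
rounds of width $w$ with which, in every multiplicity, some method achieves
$\|\hat x-x_*\|\le\epsilon\|b\|$ with probability at least $1/2$ for all $b$ and
all admissible $\Delta_j$. Then
\[
k_*:=\lim_{\epsilon\to0}\frac{k(\epsilon)}{\log(1/\epsilon)}
=\frac1{\log(1/q_*)},\qquad
\sqrt{\gamma_*-1}\le k_*\le\sqrt{\gamma_*},
\]
where $k_*=0$ if $q_*=0$.
\end{corollary}

\begin{proof}
Theorem~\ref{upper}, with $\gamma$ tending to $\gamma_*$, bounds the upper limit,
and Theorem~\ref{lower} the lower one. With $\theta=\log(1/q_*)$, the two
inequalities read $1/\sinh\theta\le1/\theta\le\coth\theta$.
\end{proof}

The proofs also show that, for $0<q<1$, inequality \eqref{sep} has a solution
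$X_j,Y_j\succeq0$ exactly when $q>q_*$. Thus $q_*$ can be computed by bisection
on a semidefinite feasibility problem with $6N$ scalar unknowns. For analytic
estimates, the following form is more convenient.

\begin{lemma}\label{var}
With $\xi_j=V_j^Tx$ and $\eta_j=P_j^T\lambda$, the two inequalities in
\eqref{bracket} are respectively equivalent to
\begin{align}
\sum_j\frac{\|\xi_j\|^2}{\ell_j'}&\le\|\tA x+Pf\|_{W^{-1}}^2+\sum_j\ell_j\|f_j\|^2
&&\text{for all }x,f,\label{primal}\\
\sum_j\frac{\|\eta_j\|^2}{u_j}&\le\|\lambda\|_W^2+\sum_ju_j'\|g_j\|^2
&&\text{whenever }\tA^T\lambda+Vg=0.\label{dual}
\end{align}
Moreover, for every admissible $A$ and all nonzero $x$ and $\lambda$ with
$A^T\lambda=0$,
\begin{equation}\label{test}
\sqrt{\gamma_*-1}\ \ge\
\frac{\sum_j\|\xi_j\|\,\|\eta_j\|}{\|Ax\|_{W^{-1}}\|\lambda\|_W}.
\end{equation}
\end{lemma}

\begin{proof}
For $v=(f,g)$, we have
\[
v^TSv=\min_x\big\{\|\tA x+Pf\|_{W^{-1}}^2-2g^T\xi\big\}
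=-\min_{\tA^T\lambda=-Vg}\big\{\|\lambda\|_W^2+2f^T\eta\big\},
\]
both minima being attained at the solution of \eqref{ports}. Inserting the first
expression in the left inequality of \eqref{bracket} and optimizing over $g$
gives \eqref{primal}. Inserting the second in the right inequality and optimizing
over $f$ gives \eqref{dual}. The choices $f_j=\Delta_j\xi_j$ and
$g_j=\Delta_j^T\eta_j$ then yield
\[
\sum_j\frac{1-\ell_j\ell_j'}{\ell_j'}\|\xi_j\|^2\le\|Ax\|_{W^{-1}}^2,\qquad
\sum_j\frac{1-u_ju_j'}{u_j}\|\eta_j\|^2\le\|\lambda\|_W^2 .
\]
By \eqref{gamma}, the product of the two $j$-th coefficients is at least
$1/(\gamma-1)$. The Cauchy--Schwarz inequality now gives \eqref{test}.
\end{proof}

Multiplying $W$ by $t>0$ turns a bracket into $(\ell/t,t\ell',u/t,tu')$ and
leaves $\gamma_*$ unchanged. We use this normalization freely below.

\section{An example in closed form}\label{ex-s}

Consider the error measure of \cite{GGST}, namely $A=(I+E)\tA$ with
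$\|E\|\le\delta$ and $0<\delta<1$, but allow $\tA$ to be any matrix of full
column rank. This is \eqref{class} with $N=1$, $P=\delta I$ and $V=\tA^T$, and
\eqref{rank} holds.

\begin{corollary}\label{one}
In this setting, with $\kappa=\kappa(W)$,
\begin{equation}\label{closed}
\sqrt{\gamma_*}\le
\frac{\sqrt{1+(\kappa-1)\delta^2}+\sqrt\kappa\,\delta^2}{1-\delta^2},
\end{equation}
and equality holds for $\tA=(1,0)^T$ and $W=\diag(1,1/\kappa)$.
\end{corollary}

\begin{proof}
Normalize so that $I/\kappa\preceq W\preceq I$. Since $\xi=\tA x$ and
\[
\min_f\big\{\|\xi+\delta f\|^2+\ell\|f\|^2\big\}
=\frac{\ell}{\ell+\delta^2}\|\xi\|^2,
\]
inequality \eqref{primal} holds if $\ell'\ge1+\delta^2/\ell$. Inequality
\eqref{dual} holds if $u\ge\kappa\delta^2$. For the stated $\tA$ and $W$, both
conditions are also necessary: take $f$ along $(1,0)^T$ in \eqref{primal}, and
$\lambda=(0,1)^T$, $g=0$ in \eqref{dual}. As $\gamma$ increases with each of its
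four arguments, it remains to minimize it with $u'=0$, $u=\kappa\delta^2$ and
$\ell=\delta^2/(\ell'-1)$. In terms of $z=(1-\delta^2)\ell'-1>0$,
\[
\gamma=\frac{\big(1+(\kappa-1)\delta^2+\kappa\delta^2z\big)(z+\delta^2)}
{(1-\delta^2)^2z},
\]
whose minimum is the square of the right-hand side of \eqref{closed}.
\end{proof}

For $\delta\le1/2$, the worst value of $\gamma_*$ is therefore of order
$1+\kappa\delta^2$. For comparison, rescale the example of \cite{GGST} by taking
$\tA=I_2$, $W=\diag(1,1/\kappa)$ and $E=\delta e_2e_1^T$. The normal matrix
preconditioned by $\tA^TW^{-1}\tA$ has determinant one and trace
$2+\kappa\delta^2$, so its condition number exceeds $(1+\kappa\delta^2)^2$.

When $\tA$ is square, this dependence on $\kappa$ is avoidable, since the
iteration $x\leftarrow x+\tA^{-1}(b-Ax)$ shows that $q_*\le\delta$ for every $W$.
By Corollary~\ref{one}, a single additional row in the data can make it
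unavoidable for all methods. In data assimilation, such rows come from the
observations.

\section{Application to time-parallel data assimilation}\label{da-s}

With $N$ sub-windows, each Gauss--Newton step of weakly-constrained 4D-Var is a
problem \eqref{wls} in $x=(x_0,\dots,x_N)$, with
\[
A=\begin{pmatrix}L\\H\end{pmatrix},\qquad
W=\begin{pmatrix}D&0\\0&R\end{pmatrix},\qquad
(Lx)_0=x_0,\quad (Lx)_j=x_j-M_jx_{j-1}.
\]
Here $M_j$ is the linearized model on the $j$-th sub-window, and
$D=\diag(B,Q_1,\dots,Q_N)$ contains the background and model error covariances.
The block-diagonal matrices $H$ and $R$ contain the linearized observation
operators and their error covariances.

Suppose that approximations $\tM_j$ are known, with $\|\tM_j\|\le\mu$ and
$\|M_j-\tM_j\|\le\delta$, where $\delta>0$. This is \eqref{class} with
$M_j=\tM_j+\delta\Delta_j$. Writing the multiplier as $(\lambda,\nu)$, we have
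$\xi_j=x_{j-1}$ and $\eta_j=-\delta\lambda_j$. Assumption \eqref{rank} always
holds because $L$ is unit triangular. A round consists of simultaneous runs of
the tangent linear and adjoint models on all sub-windows. Corollary~\ref{exact}
thus gives the optimal rate for every choice of $\tM_j$, $D$, $H$ and $R$,
whichever formulation or preconditioner is used.

We now estimate this rate in terms of
\[
\kappa=\kappa(D),\qquad s^2=\|D\|\,\|H^TR^{-1}H\|,\qquad \rho=\mu+\delta,\qquad
\Lambda_j=\sum_{i=0}^j\rho^i,\qquad \Lambda=\Lambda_N .
\]
The number $s$ measures the strength of the observations, and $\Lambda$ bounds
$\|L^{-1}\|$. We abbreviate $\pi_j=\Lambda_{j-1}$ and $\varphi_j=\Lambda_{N-j}$,
and begin with a discrete inequality of Hardy type.

\begin{lemma}\label{hardy}
If $\|y_0\|\le\|r_0\|$ and $\|y_j\|\le\mu\|y_{j-1}\|+\delta\|f_j\|+\|r_j\|$ for
$j=1,\dots,N$, then
\[
\sum_{j=1}^N\frac{1+\delta\varphi_j}{\Lambda\pi_j}\|y_{j-1}\|^2
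\le\sum_{j=0}^N\|r_j\|^2
+\sum_{j=1}^N\frac{\delta\varphi_j}{\Lambda\pi_j}\|f_j\|^2 .
\]
\end{lemma}

\begin{proof}
Since $\Lambda_j=\mu\pi_j+\delta\pi_j+1$, the Cauchy--Schwarz inequality gives
\[
\frac{\|y_j\|^2}{\Lambda_j}
\le\frac{\mu\|y_{j-1}\|^2+\delta\|f_j\|^2}{\pi_j}+\|r_j\|^2 .
\]
Multiply by $\varphi_j$, sum over $j$ and add
$\Lambda\|y_0\|^2\le\Lambda\|r_0\|^2$. The net coefficient of $\|y_{j-1}\|^2$ on
the left is $(\Lambda_{N-j+1}-\mu\varphi_j)/\pi_j=(1+\delta\varphi_j)/\pi_j$.
Discard the term in $y_N$, use $\varphi_j\le\Lambda$ in the terms in $r_j$, and
divide by $\Lambda$.
\end{proof}

\begin{theorem}\label{law}
Assume that $\Lambda s\ge1$ and let
\[
\Theta=\delta\,\Lambda\,\min\{\sqrt\kappa,\ \Lambda s\}.
\]
\begin{enumerate}
\item[(i)] Every problem with these parameters satisfies
$k_*\le\sqrt{\gamma_*}\le2(1+\Theta)$.
\item[(ii)] If $\rho\le1+1/N$, then the data
\[
\tM_j=\mu I_2,\qquad B=Q_j=\diag(1,1/\kappa),\qquad H_j=(0,s),\qquad R_j=1
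\]
have these parameters and satisfy $k_*\ge\sqrt{\gamma_*-1}\ge\Theta/84$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Normalize so that $\|D\|=1$. Apply Lemma~\ref{hardy} to $y=x$, with $r_0=x_0$
and $r_j=x_j-\tM_jx_{j-1}-\delta f_j$. Since $\|r\|\le\|r\|_{D^{-1}}$, we obtain
\eqref{primal} with
\[
\ell_j=\frac{\delta\varphi_j}{\Lambda\pi_j},\qquad
\ell_j'=\frac{\Lambda\pi_j}{1+\delta\varphi_j}.
\]
We complete the bracket in two ways. First, $D\succeq I/\kappa$ gives
\eqref{dual} with $u_j=\delta^2\kappa$ and $u_j'=0$. Then
\[
\gamma_j=1+\delta\varphi_j+\delta^2\kappa\Lambda\pi_j
\le(1+\delta\Lambda\sqrt\kappa)^2 .
\]
Second, the constraint in \eqref{dual} reads
\[
\lambda_N=-H_N^T\nu_N,\qquad
\lambda_{j-1}=\tM_j^T\lambda_j-g_j-H_{j-1}^T\nu_{j-1},
\]
and $\|H^T\nu\|^2\le s^2\|\nu\|_R^2$. Apply Lemma~\ref{hardy} backwards in time,
which exchanges $\pi_j$ and $\varphi_j$, with $g_j/\delta$ in place of $f_j$.
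This gives \eqref{dual} with
\[
u_j=\frac{\delta^2s^2\Lambda\varphi_j}{1+\delta\pi_j},\qquad
u_j'=\frac{\pi_j}{\delta s^2\Lambda\varphi_j}.
\]
Using $\Lambda s\ge1$, we then find that
\[
\gamma_j=\Big(1+\frac1{\Lambda^2s^2}\Big)
\Big[(1+\delta\pi_j)(1+\delta\varphi_j)+\delta^2s^2\Lambda^2\pi_j\varphi_j\Big]
\le4(1+\delta\Lambda^2s)^2 .
\]
The better of the two brackets proves (i).

(ii) We use \eqref{test} with the admissible model $M_j=\rho I_2$ and
\[
x_j=\Lambda_j\,(1,0)^T,\qquad \lambda_j=\Lambda_{N-j}\,(0,1)^T,\qquad
\nu_j=-1/s .
\]
Then $Hx=0$, $(Lx)_j=(1,0)^T$ and $L^T\lambda+H^T\nu=0$. With $T=N+1$,
\[
\|Ax\|_{W^{-1}}^2=T,\qquad
\|(\lambda,\nu)\|_W^2\le T\Big(\frac{\Lambda^2}\kappa+\frac1{s^2}\Big)
\le\frac{2T\Lambda^2}{\min\{\kappa,\Lambda^2s^2\}}.
\]
We also have $\Lambda_{j-1}\ge j\Lambda/(eT)$ for $1\le j\le T$. If $\rho\le1$,
this is because the averages $\Lambda_{j-1}/j$ do not increase. If
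$1<\rho\le1+1/N$, it is because $\Lambda_{j-1}\ge j$ and $\Lambda\le eT$. Hence
\[
\sum_j\|\xi_j\|\,\|\eta_j\|=\delta\sum_{j=1}^N\Lambda_{j-1}\Lambda_{N-j}
\ge\frac{\delta\Lambda^2}{e^2T^2}\cdot\frac{T(T^2-1)}6
\ge\frac{\delta\Lambda^2T}{8e^2}.
\]
The conclusion follows from \eqref{test}, since $8\sqrt2\,e^2<84$.
\end{proof}

The brackets in part (i) depend only on $N,\mu,\delta,\kappa,s$ and $\|D\|$. The
corresponding shifts can therefore be computed without solving any matrix
inequality. We now return to the two approximations discussed in \cite{GGST},
still assuming that $\Lambda s\ge1$.

Consider first $\tM_j=0$ and $\|M_j\|\le1$, so that $\delta=1$ and
$\Lambda=N+1$. The worst-case value of $k_*$ is then of order
\[
N\min\{\sqrt{\kappa(D)},\ Ns\}.
\]
Compare this with conjugate gradients on the sequential forcing formulation. Its
matrix $I+D^{1/2}L^{-T}H^TR^{-1}HL^{-1}D^{1/2}$ has condition number at most
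$1+\Lambda^2s^2$, and each iteration takes $2N$ successive model runs. It thus
needs $O(N^2s)$ runs per digit. Consequently, when $\kappa(D)\ge(N+1)^2s^2$, no
time-parallel method improves on the worst-case asymptotic count of this
sequential method by more than an absolute constant, however many runs it makes
per round.

Consider next $\tM_j=I$ and $\delta\le1/N$, so that $\Lambda$ is of order $N$.
The worst-case number of rounds per digit stays bounded if and only if
$\delta N\min\{\sqrt{\kappa(D)},Ns\}$ does. Suppose that $\delta$ is proportional
to $1/N$, as is natural when a fixed window is subdivided, and that $\kappa(D)$
and $s$ are fixed. Then this quantity is bounded independently of $N$, but its
order for large $N$ is still $\sqrt{\kappa(D)}$. Shorter sub-windows make each
round cheaper, but they do not remove the effect of the covariances.

\section{Conclusions}\label{con-s}

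For weighted least squares with norm-bounded model errors that preserve full
column rank, we have determined the optimal worst-case convergence factor per
round, uniformly in the multiplicity, and given iterations that approach it. The
sensitivity to the weight observed in \cite{GGST} turns out to have two sources.
One is the usual form of the preconditioner, and can be removed. The other
appears in overdetermined problems, and no method removes it. For 4D-Var with
$\rho\le1+1/N$ and $\Lambda s\ge1$, its size is
$\delta\Lambda\min\{\sqrt{\kappa(D)},\Lambda s\}$.

These results have limits. They are asymptotic in the accuracy, with constants
$C$ and $c$ that depend on the data. They do not charge for solving
\eqref{solve}, which includes the observation term. The lower bounds concern the
worst model in the class, which may vary between sub-windows, so further
structure such as a low-rank error may allow faster convergence. Finally,
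Corollary~\ref{exact} remains exact for strongly growing models, but we have not
shown that the explicit estimate of Theorem~\ref{law} is sharp for them.

\end{document}
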